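# Tight Bounds on Neural Complexity for Representing Piecewise Linear Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Every continuous piecewise linear (CPWL) function is computed exactly by a ReLU network. Chen, Garudadri and Rao (2022) showed that $\mathcal O(k\cdot k!)$ hidden neurons suffice for a function with $k$ distinct linear components, and noted that no tight bound was known in arbitrary input dimension. We determine this complexity up to a constant factor: it is $\Theta(2^{k/3}k^{-1/6})$. The upper bound holds in every input dimension $n$, and the lower bound holds once $n\ge k/2$. In the same range, the optimal number of nonzero parameters is $\Theta(2^{k/2}k^{-1/4}+kn)$. For smaller $n$, we determine the number of neurons up to a factor polynomial in $k$. For functions with $q$ convex pieces, we prove that $\mathcal O(q^2+qn)$ parameters suffice, which is optimal when $n\ge q$. This requires a new representation, because max-min formulas in the linear components can be exponentially long in $q$.

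## 1 Introduction

Networks of rectified linear units (ReLUs) compute exactly the CPWL functions (Arora et al., 2018). This equivalence leaves open how large the network for a given function must be. The function is usually measured by its number $q$ of convex pieces or its number $k$ of distinct linear components.

He et al. (2020) and Hertrich et al. (2021) gave upper bounds that grow with the input dimension $n$. Chen et al. (2022) removed this dependence, obtaining $\mathcal O(q^2)$ and $\mathcal O(k\cdot k!)$ hidden neurons. They also pointed out that lower bounds seem hard to obtain for $n>1$, and that no tight bound was available for general CPWL functions in arbitrary dimension.

This paper supplies such bounds. Our lower bound on neurons is a counting argument that inspects finitely many inputs. The main work is to show that exact computation on all of $\mathbb R^n$ costs only a constant factor more.

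### 1.1 Key results and contributions

**The order of neural complexity.** In the worst case over all input dimensions, a function with $k$ linear components takes $\Theta(2^{k/3}k^{-1/6})$ hidden neurons. We also determine the optimal number of parameters (Theorem 1).

**Every dimension.** For all $n$ and $k$, the number of neurons is the cube root of $\sum_{i\le n+1}\binom ki$, up to a factor polynomial in $k$ (Theorem 2). Apart from one affine term, the upper bound of Theorem 1 is also independent of the output dimension (Corollary 1).

**The role of depth.** With $l$ layers, the optimal number of neurons is about $\sqrt{2^k/l}$ (Corollary 2). The smallest networks are therefore exponentially deep.

**Bounds in the number of pieces.** A function with $q$ pieces has a network with $\mathcal O(q^2+kn)$ parameters (Theorem 3). The proof also closes a gap in the earlier derivation of the quadratic bound.

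## 2 Preliminaries

Write $[k]=\{1,\dots,k\}$ and $\sigma(t)=\max(0,t)$. The indicator of a condition is $\mathbb I[\cdot]$, and $\mathbf 1_S$ is the indicator vector of a set $S$. All implied constants are absolute. Put
$$M_k=\binom{k}{\lfloor k/2\rfloor}=\Theta\big(2^k/\sqrt k\big),\qquad \Phi(n,k)=\sum_{i=0}^{n+1}\binom ki .$$
By Sperner's theorem, an antichain of subsets of $[k]$ has at most $M_k$ members. A $\{0,1\}$-valued function $\mu$ on sets is *monotone* if $S\subseteq T$ implies $\mu(S)\le\mu(T)$.

**Definition 1.** A function $p:\mathbb R^n\to\mathbb R^m$ is *CPWL with $q$ pieces* if $\mathbb R^n$ is covered by $q$ closed convex sets on each of which $p$ is affine. The sets may overlap. A *linear component* of $p$ is an affine map that agrees with $p$ on a nonempty open set. Unless stated otherwise, $m=1$.

**Definition 2.** An *$l$-layer ReLU network* is a composition of $l$ affine maps with real coefficients, with $\sigma$ applied coordinatewise between consecutive maps. Each application of $\sigma$ is a *hidden neuron*. The *parameters* are the nonzero weights and biases.

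**Definition 3.** $H(n,k)$ is the least number of hidden neurons that suffices for every CPWL function on $\mathbb R^n$ with at most $k$ linear components. $P(n,k)$ is the corresponding number of parameters.

As in Chen et al. (2022), there are no skip connections. Carrying a value through a layer costs one neuron if it is nonnegative and two otherwise. We put such a copying layer between composed networks, so their costs add. Since $a\wedge b=\sigma(a+b-1)$ and $\neg a=\sigma(1-a)$ on bits, a Boolean circuit with $z$ inputs and gates in total becomes a network with $\mathcal O(z^2)$ neurons and parameters.

We use the max-min theorem (Ovchinnikov, 2002, Theorem 2.1). If $p$ has linear components $f_1,\dots,f_k$, there is a family $\mathcal A$ of nonempty subsets of $[k]$ such that
$$p(\mathbf x)=\max_{A\in\mathcal A}\min_{i\in A}f_i(\mathbf x)\quad\text{for all }\mathbf x.\tag{1}$$

## 3 Tight bounds on neural complexity for representing CPWL functions

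### 3.1 Bounds in prior work

Hertrich et al. (2021) obtained width $\mathcal O(k^{2n^2+3n+1})$ at depth $\mathcal O(\log(n+1))$. Chen et al. (2022) obtained $\mathcal O(\min(k^{2n+1},k\cdot k!))$ neurons. For fixed $n$, order $k^{n+1}$ suffices (Koutschan et al., 2023).

The factorial bound can be lowered to $2^k\,\mathrm{poly}(k)$ with known tools. One can use the count of pieces by Zanotti (2025a), or keep only the minimal sets in (1). We know of no earlier dimension-free bound with a base smaller than $2$.

In terms of pieces, linear upper bounds are known for $n=1$ (Arora et al., 2018) and $n=2$ (Zanotti, 2025b). If size is unrestricted, two hidden layers always suffice (Brunck et al., 2026).

### 3.2 Matching upper and lower bounds

**Theorem 1.** *For all $n\ge1$ and $k\ge2$,*
$$H(n,k)=\mathcal O\big(M_k^{1/3}\big),\qquad P(n,k)=\mathcal O\big(M_k^{1/2}+kn\big).$$
*Both bounds are tight whenever $n\ge k/2$. In particular,*
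$$\max_n H(n,k)=\Theta\big(2^{k/3}k^{-1/6}\big).$$

Section 4.2 sketches the proof, and Appendix B.7 completes it. The two upper bounds are attained by different networks. The lower bounds also hold with skip connections. For $n=k$, the lower bound on neurons holds even if the network only has to approximate $p$ with error below $1/2$ on $\{0,1\}^k$.

The next theorem covers smaller input dimensions.

**Theorem 2.** *There is a constant $C$ such that, for all $n\ge1$ and $k\ge2$,*
$$k^{-C}\,\Phi(n,k)^{1/3}\le H(n,k)\le k^{C}\,\Phi(n,k)^{1/3}.$$

Thus $H=\Phi^{1/3+o(1)}$ whenever $n$ and $k$ both tend to infinity, at any relative rate. The proof is in Appendix B.8.

Chen et al. (2022) suggested an extension to vector-valued functions, and argued that depth should grow with the complexity of the function. The following corollaries, proved in Appendix B.9, address both points.

**Corollary 1.** *Every CPWL map $\mathbb R^n\to\mathbb R^m$ with $k$ linear components is the sum of an affine map and a ReLU network with $\mathcal O(M_k^{1/3})$ hidden neurons.*

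**Corollary 2.** *There is a constant $C$ with the following property. If $n\ge k$ and networks are restricted to at most $l$ layers, where $Ck\le l\le2^{k/3}$, then the worst-case number of hidden neurons is within a factor $k^C$ of $\sqrt{2^k/l}$.*

Our last theorem concerns pieces and is proved in Appendix B.11.

**Theorem 3.** *Every CPWL function on $\mathbb R^n$ with $q$ pieces and $k\le q$ linear components has a ReLU network with $\mathcal O(\log 2q)$ layers, $\mathcal O(q^2)$ hidden neurons and $\mathcal O(q^2+kn)$ parameters. Some functions with $k=q$ need $q(n+1)$ parameters at any depth.*

### 3.3 Limitations

The networks of Theorem 1 are exponentially deep and use weights with exponentially many bits. For $n<k/2$, a factor polynomial in $k$ remains between our bounds. Theorem 3 is shown to be tight only for parameters, and only when $n\ge q$. We do not determine the optimal number of neurons in terms of $q$.

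## 4 Representations of CPWL functions have different implications on size

### 4.1 Max-min formulas and pieces

Following Tarela and Martínez (1999), Chen et al. (2022) use (1) with one set $A$ per convex piece. This is valid when the order of the components is constant on each piece, which is enough for their bounds in $k$. Xu et al. (2016) likewise subdivide the pieces before forming the formula. For general convex pieces, a formula of that length need not exist.

**Proposition 1.** *For every $s\ge1$, there is a CPWL function with $6s+2$ pieces for which every representation (1) has $|\mathcal A|\ge2^s$.*

The proof is in Appendix B.12. Theorem 3 recovers the $\mathcal O(q^2)$ neuron bound by another route. It does not recover the $\mathcal O(kq)$ bound stated by Chen et al.

We subtract from each affine piece a penalty for leaving its region. There can be about $q^2$ facet inequalities, so writing them directly costs $q^2n$ parameters. The next lemma removes the factor $n$.

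**Lemma 1.** *Let $X_1,\dots,X_q$ be pieces of $p$ with nonempty interiors, and let $g_j$ be the affine function on $X_j$. Each $X_i$ lies in a polyhedron $Y_i=\{h_1\le0,\dots,h_t\le0\}$ on which $p=g_i$, such that*
$$h_a\in\operatorname{span}\{g_j-g_i:j\in G_a\}\qquad(a\in[t])$$
*for some pairwise disjoint nonempty sets $G_1,\dots,G_t\subseteq[q]$.*

### 4.2 Proof sketch for the optimal size

Given (1), let $\mu(S)=1$ if $S$ contains a member of $\mathcal A$, and $\mu(S)=0$ otherwise. Then $\mu$ is monotone, $\mu(\emptyset)=0$ and $\mu([k])=1$.

Sort the values $f_i(\mathbf x)$ as $y_1\ge\dots\ge y_k$, breaking ties arbitrarily. Let $S_r$ be the set of indices of the first $r$ values, and put $\delta_r=y_r-y_{r+1}$. If $r^*$ is the first index with $\mu(S_{r^*})=1$, then $p(\mathbf x)=y_{r^*}$. Therefore
$$p(\mathbf x)=y_k+\sum_{r=1}^{k-1}\delta_r\,\mu(S_r).\tag{2}$$
This is the Lovász extension of $\mu$ (Lovász, 1983).

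A table of $t$ bits can be read with about $t^{1/3}$ neurons. Reading $\mu$ once for each term of (2) would cost $k\,2^{k/3}$. To reach $M_k^{1/3}$, we must compress the table to $\mathcal O(M_k)$ bits and read it only a constant number of times.

Binary search for $r^*$ is not directly available. The network obtains $\mu(S_r)$ only multiplied by $\delta_r$, which may vanish. We instead locate $r^*$ using short, approximate descriptions of $\mu$.

**Lemma 2.** *For all $s\ge1$ and $d\ge0$, there is a decoding circuit of size $2^{\mathcal O(s)}$ with the following property. Every monotone $\mu$ on the subsets of $[s]$ has a record of a fixed length $\mathcal O(2^{-d/8}M_s+s)$. From this record and a set $S$, the circuit computes $\psi(S)\in\{\mu(S),?\}$. Moreover, $\psi(S)=\mu(S)$ in each of these cases:*

1. *Some set of value $1$ is obtained by deleting $d$ elements from $S$.*
2. *Some set of value $0$ is obtained by adding $d$ elements to $S$.*

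We apply the lemma on a constant number $b$ of blocks of coordinates. This gives a network $T_d$ that decides all but $2bd$ consecutive terms of (2). The main term of its size is $2^{-d/24}M_k^{1/3}$. Algorithm 1 uses $\mathcal O(d)$ copies of $T_d$ for each power of two $d$, and the resulting series converges.

> **Algorithm 1.** The computation performed by the network.
>
> 1. Sort the values $f_i(\mathbf x)$ and set an accumulator to $y_k$.
> 2. Let $d\ge1$ be the least power of two with $4bd\ge k$. Create $4bd$ slots, initially zero.
> 3. For $r\in[k-1]$, put the packet $(\delta_r,\delta_r\mathbf 1_{S_r})$ in slot $r\bmod 4bd$.
> 4. Apply $T_d$ to every slot. Add the decided terms to the accumulator and erase their packets.
> 5. Add together slots whose indices agree modulo $2bd$. If $d>1$, halve $d$ and return to step 4.
> 6. Apply $T_0$ to the remaining $2b$ slots, add their terms, and output the accumulator.

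Several ingredients come from earlier work. The table lookup combines two-level addressing, as in threshold circuits (Nechiporuk, 1964), with bit extraction (Bartlett et al., 1998, 2019; Vardi et al., 2022). Storing short records on subcubes is Lupanov's (1965) principle of local coding; see Pippenger (1978) for circuits computing monotone Boolean functions. Recording only values not implied by earlier ones goes back to Hansel (1966) and Kleitman (1969). The exponential decay in Lemma 2 uses the linear-dependence construction of Ellis, Ivan and Leader (2024). What is new here is the sequence of approximate records and its use to evaluate (2) exactly at the cost of a constant number of lookups.

## 5 Broader impact

These results give a reference point for methods that convert piecewise linear models into networks. No such method can guarantee fewer than order $2^{k/3}k^{-1/6}$ neurons from $k$ alone, even if it allows a constant error. Smaller networks must exploit further structure, such as a small number of pieces.

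## A Lemmas

**Lemma 3.** *For every network $g$, there is a network $\tilde g$ with $\tilde g(\delta,\delta\mathbf z)=\delta g(\mathbf z)$ for all $\delta\ge0$ and all $\mathbf z$. It has one extra neuron and one extra parameter per hidden layer.*

**Lemma 4.** *Let $R:\{0,1\}^K\to\{0,1\}^\ell$ depend only on $a$ specified coordinates. Let $w$ be a power of two with $w^2\le2^a$, and put $\Lambda=2^a\ell/w^2$. Some network maps each $\mathbf z\in\{0,1\}^K$ to $(\mathbf z,R(\mathbf z))$ and has*

- *$\mathcal O(w+\Lambda+(K+\ell)^2)$ hidden neurons,*
- *$\mathcal O(w^2+\Lambda+(K+\ell)^2)$ parameters,*
- *$\mathcal O(\Lambda+K)$ layers.*

**Lemma 5** (after Ellis, Ivan and Leader). *For $i\ge3$, there is a random family $\mathcal H$ of subsets of $[s]$ that contains each given set with probability at most $2^{-i}$. For every outcome and all $U\subseteq V\subseteq[s]$ with $|V\setminus U|\ge4i$, some member of $\mathcal H$ lies between $U$ and $V$.*

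**Lemma 6.** *There is a constant $b$ such that the following holds for all large $k$. Let $\mu$ be a nonconstant monotone function on the subsets of $[k]$, let $d\ge0$, and put*
$$t_d=2^{-d/8}M_k+k\,2^{k-k/b}.$$
*There is a function $\psi_d$ with $\psi_d(S)\in\{\mu(S),?\}$ such that:*

*(a) On every maximal chain $S_0\subset\dots\subset S_k$, the indices $r$ with $\psi_d(S_r)={?}$ lie among $2bd$ consecutive integers. For $d=0$ there are none.*

*(b) The map*
$$T_d:\ \mathbf 1_S\mapsto\big(\mathbb I[\psi_d(S)=1],\ \mathbb I[\psi_d(S)={?}],\ \mathbb I[\psi_d(S)={?}]\,\mathbf 1_S\big)$$
*is computed by a network with $\mathcal O(t_d^{1/3})$ hidden neurons. It is also computed by a network with $\mathcal O(t_d^{1/2})$ parameters and layers.*

**Lemma 7.** *Fix at most $2^k$ pairs $(\mathbf x,t)\in\mathbb R^n\times\mathbb R$, where $n\le k$. A network $g$ labels each pair by $\mathbb I[g(\mathbf x)>t]$. Networks with at most $h$ hidden neurons produce $2^{\mathcal O((h+k)^3)}$ labelings. Networks with at most $v$ parameters produce $2^{\mathcal O((v+k)^2)}$ labelings. Both statements allow skip connections.*

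## B Proofs

### B.1 Proof of Lemma 3

Carry $\delta$ through every layer and replace each bias $\beta$ by $\beta\delta$. Since $\sigma(\delta t)=\delta\sigma(t)$ for $\delta\ge0$, every value in the network is multiplied by $\delta$. ∎

### B.2 Proof of Lemma 4

Write the $a$ address bits as $(\alpha,\beta,\gamma)$, where $\alpha$ and $\beta$ have $\log_2w$ bits each. Read $\gamma$ as an integer with $0\le\gamma<2^a/w^2$. For each $(\alpha,\beta)$, concatenate the records for $\gamma=0,1,\dots$ into a binary fraction $\omega_{\alpha\beta}\in[0,1)$ with $\Lambda$ digits.

*Selecting a fraction.* For every $\alpha'$, the first layer computes $e_{\alpha'}=\sigma(1-\|\alpha-\alpha'\|_1)=\mathbb I[\alpha=\alpha']$. The distance here is affine in the bits of $\alpha$. The layer computes $e'_{\beta'}=\mathbb I[\beta=\beta']$ in the same way. It also computes $\tau=\gamma\ell$ and $\zeta=\sum_iz_i2^{-i}$, which we carry forward. A second layer of $w$ neurons gives
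$$\sum_{\beta'}\sigma\Big(\sum_{\alpha'}\omega_{\alpha'\beta'}e_{\alpha'}+e'_{\beta'}-1\Big)=\omega_{\alpha\beta}.$$
These layers use $\mathcal O(w)$ neurons and $\mathcal O(w^2+K)$ parameters.

*Selecting a record.* If $u\in[0,1)$ is a multiple of $2^{-\Lambda}$, its leading digit is
$$\operatorname{lead}(u)=\sigma\big(2^\Lambda(u-\tfrac12)+1\big)-\sigma\big(2^\Lambda(u-\tfrac12)\big).$$
Put $u_0=\omega_{\alpha\beta}$ and $u_{j+1}=2u_j-\operatorname{lead}(u_j)$. Since $0\le u_j<1$,
$$\sum_{j=0}^{\Lambda-1}\sigma\big(u_j-|j-\tau|\big)=u_\tau .$$
Each step carries only $u_j$, $\tau$, $\zeta$ and the partial sum. It therefore takes $\mathcal O(1)$ neurons, parameters and layers.

*Unpacking.* The first $\ell$ digits of $u_\tau$ are $R(\mathbf z)$. Extract these, and the $K$ digits of $\zeta$, by the same method. Carrying the extracted digits takes $\mathcal O(K+\ell)$ layers and $\mathcal O((K+\ell)^2)$ neurons and parameters. Finally, $\ell\le\Lambda$. ∎

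### B.3 Proof of Lemma 5

For each $r$, choose independent uniform vectors $\mathbf v^r_1,\dots,\mathbf v^r_s\in\mathbb F_2^{r+i}$. Put an $r$-element set $S$ in $\mathcal H$ if $(\mathbf v^r_a)_{a\in S}$ is linearly dependent. A union bound over nonzero linear combinations gives probability at most $2^r/2^{r+i}=2^{-i}$.

For the second claim, we may assume that $D=V\setminus U$ has exactly $4i$ elements. Let $r=|U|+2i$. The $r+2i$ vectors $(\mathbf v^r_a)_{a\in V}$ lie in dimension $r+i$, so they have an $i$-dimensional space of linear relations. Each coordinate is nonzero on at most half of that space. Hence some nonzero relation uses at most
$$2i\cdot\frac{2^i}{2^i-1}<2i+1$$
coordinates of $D$, where the inequality uses $i\ge3$. Its support is contained in an $r$-element set between $U$ and $V$, and this set belongs to $\mathcal H$. ∎

### B.4 Proof of Lemma 2

*Transcripts.* Let $Q$ be a sequence of subsets of $[s]$, read in order. A set is *settled* once it contains an entry already read of value $1$, or is contained in one of value $0$. The *transcript* lists $\mu(S)$ for the entries $S$ that are not settled when they are reached.

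By monotonicity, $Q$ and the transcript determine $\mu$ on every entry. Put $\psi(S)=\mu(S)$ if $S$ is settled at the end, and $\psi(S)={?}$ otherwise.

*A random sequence.* Let $i=0$ if $d<12$, and $i=\lfloor d/4\rfloor$ otherwise. Put $\pi=2^{-i}$. Give each subset of $[s]$ an independent uniform time in $[0,1]$. List the sets of time at most $\pi$ in increasing order of time. If $i>0$, append an independent family $\mathcal H$ from Lemma 5.

If $i=0$, every set is listed and hence settled. Suppose $i>0$ and case 1 holds, with witness $U\subseteq S$. A member of $\mathcal H$ lies between $U$ and $S$. It has value $1$, so it settles $S$. Case 2 is symmetric.

*Length.* For $\mu(S)=1$, let the *height* of $S$ be the largest $|S\setminus U|$ with $U\subseteq S$ and $\mu(U)=1$. For $\mu(S)=0$, define it symmetrically using supersets of value $0$. Sets with the same value and height form an antichain. So at most $2M_s$ sets have height $j$.

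Let $S$ have height $j$. Each of the $2^j$ sets between $S$ and its witness, including $S$, settles $S$ when read.

- In the first part of $Q$, the set $S$ contributes a bit only if its time is at most $\pi$ and is the earliest of these $2^j$ times. This has probability at most $\min(\pi,2^{-j})$.
- In the second part, it contributes only if $S\in\mathcal H$ and all these times exceed $\pi$. This has probability at most $\pi(1-\pi)^{2^j}\le\min(\pi,2^{-j})$.

The expected length is therefore at most
$$4M_s\sum_{j\ge0}\min(2^{-i},2^{-j})=4(i+2)2^{-i}M_s=\mathcal O(2^{-d/8}M_s).$$

*One decoder for all functions.* Call $Q$ good for $\mu$ if the transcript has at most twice this length. This has probability at least $1/2$. There are at most $2^{2^s}$ functions $\mu$. By a union bound, some list of $2^{s+1}$ sequences contains a good sequence for each of them.

The record consists of the index of a good sequence and its transcript, padded with zeros. Given the list, decoding takes time polynomial in $2^s$. Hardwiring the list gives a circuit of size $2^{\mathcal O(s)}$, with a constant independent of $d$. ∎

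### B.5 Proof of Lemma 6

The decoder of Lemma 2 becomes a network with at most $2^{C_1s}$ neurons and parameters, for an integer constant $C_1\ge2$. Set $b=10C_1$. Partition $[k]$ into $b$ blocks of sizes $\lfloor k/b\rfloor$ or $\lceil k/b\rceil$.

For a block $B$ and a set $E\subseteq[k]\setminus B$, the function $U\mapsto\mu(E\cup U)$ is monotone on the subsets of $B$. Store its record from Lemma 2 at address $E$ in a table for $B$.

To compute $\psi_d(S)$, go through the blocks. For each block $B$, read the record at $S\setminus B$ and decode it at $S\cap B$. Return a definite answer if some block gives one, and $?$ otherwise. Every definite answer equals $\mu(S)$.

(a) Let $r^*$ be the first index with $\mu(S_{r^*})=1$. If $r\ge r^*+bd$, some block contains $d$ elements of $S_r\setminus S_{r^*}$. Deleting them leaves a superset of $S_{r^*}$, so this block answers $1$. Symmetrically, some block answers $0$ if $r\le r^*-1-bd$. Only the indices $r^*-bd,\dots,r^*+bd-1$ can remain undecided.

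(b) Consider a block of size $s$. Since $b$ is constant, $2^{k-s}M_s=\mathcal O(M_k)$. Its table therefore has
$$2^{k-s}\cdot\mathcal O(2^{-d/8}M_s+s)=\mathcal O(t_d)$$
bits. Apply Lemma 4 with $a=k-s$ and $K=k+2$, using two extra bits to store the answer so far. Decoding, and the term $(K+\ell)^2$, cost $\mathcal O(k^22^{k/10})$. This is $\mathcal O(t_d^{1/3})$ because $t_d\ge2^{0.9k}$.

Take $w$ to be the largest power of two not exceeding $t_d^{1/3}$. Then $w+\Lambda=\mathcal O(t_d^{1/3})$, which gives the neuron bound. Using $t_d^{1/4}$ instead gives $w^2+\Lambda=\mathcal O(t_d^{1/2})$, which bounds the parameters and layers. For large $k$, both choices satisfy $w^2\le2^{k-s}$. Compose the networks for the $b$ blocks and form the output with $\mathcal O(k)$ further gates. ∎

### B.6 Proof of Lemma 7

We follow Goldberg and Jerrum (1995). By Warren's theorem, in the form given there, $N$ real polynomials of degree at most $D$ in $v$ variables take at most $(8eDN)^v$ sign vectors in $\{-,0,+\}^N$.

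Fix an acyclic architecture with $h$ neurons and $v$ free parameters. For each test pair and each of the $2^h$ activation patterns, the pre-activations and $g(\mathbf x)-t$ are polynomials of degree at most $h+1$ in the parameters. There are at most $2^{k+h}(h+1)$ such polynomials. Their signs determine the actual activation patterns, neuron by neuron, and hence the labeling. So the architecture produces $2^{\mathcal O(v(h+k))}$ labelings.

Every network with at most $h$ neurons fits in the complete acyclic architecture, which has $\mathcal O((h+k)^2)$ parameters. This proves the first claim.

For the second claim, delete neurons whose incoming parameters are all zero. At most $v$ neurons remain. There are $2^{\mathcal O(v\log(v+k))}$ choices for the positions of the nonzero parameters, and each produces $2^{\mathcal O(v(v+k))}$ labelings. ∎

### B.7 Proof of Theorem 1

**Upper bounds.** For bounded $k$, formula (1) gives $\mathcal O(1)$ neurons and $\mathcal O(n)$ parameters. Assume $k$ is large, repeating a component if $p$ has fewer than $k$. We implement Algorithm 1.

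The first layer computes $\sigma(\pm f_i(\mathbf x))$ with $\mathcal O(kn)$ parameters. Odd-even transposition sort produces $y_1,\dots,y_k$ in $\mathcal O(k)$ layers, using $\max(u,v)=v+\sigma(u-v)$ and $\min(u,v)=u-\sigma(u-v)$. The packets come from the identity
$$\delta_r\,\mathbb I[i\in S_r]=\sigma\big(f_i(\mathbf x)-y_{r+1}\big)-\sigma\big(f_i(\mathbf x)-y_r\big),$$
which also holds at ties. Sorting and forming the packets take $\mathcal O(k^2)$ neurons and parameters.

At the start of round $d$, there is a set $R\subseteq[k-1]$ with three properties:

1. $R$ lies among $4bd$ consecutive integers.
2. For $r\in R$, slot $r\bmod4bd$ holds the packet of $r$. All other slots are zero.
3. $p(\mathbf x)$ equals the accumulator plus $\sum_{r\in R}\delta_r\mu(S_r)$.

Initially this holds with $R=[k-1]$, by (2).

Apply the scaled network $\tilde T_d$ of Lemmas 3 and 6 to all slots in parallel. A zero slot produces zero. On the packet of $r$, the first output is $\delta_r\mathbb I[\psi_d(S_r)=1]$, which we add to the accumulator. The other outputs reproduce the packet if $\psi_d(S_r)={?}$ and vanish otherwise.

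Thus property 3 holds for the set $R'\subseteq R$ of undecided indices. By Lemma 6(a), $R'$ lies among $2bd$ consecutive integers. Adding slots modulo $2bd$ therefore never combines two surviving packets, and the three properties hold for the next round. After round $d=1$, the network $\tilde T_0$ decides every remaining term. The output is exactly $p(\mathbf x)$.

Round $d$ uses $\mathcal O(d+1)$ copies of $\tilde T_d$. The accumulator costs $\mathcal O(1)$ per layer. Since $\sum_d(d+1)=\mathcal O(k)$ over the rounds, the number of neurons is
$$\mathcal O\Big(k^2+M_k^{1/3}\sum_d(d+1)2^{-d/24}+k\big(k2^{k-k/b}\big)^{1/3}\Big)=\mathcal O\big(M_k^{1/3}\big).$$
With the second network of Lemma 6(b), the same calculation with square roots gives $\mathcal O(M_k^{1/2}+kn)$ parameters.

**Lower bounds.** Both $H$ and $P$ are nondecreasing in $n$, so we may assume $n\le k$.

Fix affine functions $f_1,\dots,f_k$. Call $S\subseteq[k]$ *realizable* if some $(\mathbf x_S,t_S)$ satisfies $f_i(\mathbf x_S)>t_S$ for $i\in S$ and $f_i(\mathbf x_S)<t_S$ for $i\notin S$. Let $\mathcal B$ be an antichain of nonempty realizable sets. For nonempty $\mathcal A\subseteq\mathcal B$, the function $p_{\mathcal A}$ defined by (1) has at most $k$ components, and
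$$p_{\mathcal A}(\mathbf x_S)>t_S\iff S\in\mathcal A\qquad(S\in\mathcal B).$$
These functions produce $2^{|\mathcal B|}-1$ labelings. By Lemma 7,
$$H(n,k)+k=\Omega\big(|\mathcal B|^{1/3}\big),\qquad P(n,k)+k=\Omega\big(|\mathcal B|^{1/2}\big).\tag{3}$$

Now take $k$ linear forms in general position. They have $2\sum_{i<n}\binom{k-1}{i}$ strict sign vectors (Cover, 1965), which is at least $2^{k-1}$ for $n\ge k/2$. Multiply the forms by independent random signs. Each set is then realizable with probability at least $1/2$. For some choice of signs, at least $M_k/2$ sets of size $\lfloor k/2\rfloor$ are realizable.

So (3) gives the exponential lower bounds for large $k$. For bounded $k\ge2$, they follow from $H,P\ge1$.

For the remark on approximation, take $f_i(\mathbf x)=x_i$, $\mathbf x_S=\mathbf 1_S$ and $t_S=1/2$. Then $p_{\mathcal A}(\mathbf x_S)\in\{0,1\}$, so an error below $1/2$ preserves the labeling.

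For the term $kn$, take $k$ distinct tangent affine functions of $\|\mathbf x\|^2$. Perturb their coefficients slightly to make them algebraically independent over $\mathbb Q$. All $k$ functions remain components of their maximum. The coefficients of a component of a network are integer polynomials in its parameters. Comparing transcendence degrees shows that this maximum needs at least $k(n+1)$ parameters. ∎

### B.8 Proof of Theorem 2

Realizable sets correspond to the cells cut out by the graphs of $f_1,\dots,f_k$ in $\mathbb R^{n+1}$. There are at most $\Phi=\Phi(n,k)$ cells, with equality in general position.

For the lower bound, we may assume $n\le k$, since $\Phi(n,k)=2^k$ for $n\ge k$. In general position, at least $(\Phi-1)/k$ nonempty realizable sets have the same size. Apply (3) to them, and use $H+k\le2kH$.

For the upper bound, let $a$ be least with $2^a\ge8\Phi$. If $a>k$, Theorem 1 suffices. Otherwise identify subsets of $[k]$ with elements of $\mathbb F_{2^k}$. Hash each set to the first $a$ bits of its value under a random polynomial of degree below $k$. These hash values are $k$-wise independent. The probability that some $k$ realizable sets share a value is at most
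$$2^a\,\Phi^k\,2^{-ak}\le2^k8^{-k}<1.$$

Fix a polynomial for which this does not happen. At each hash value, store the realizable sets that have this value and satisfy $\mu(S)=1$. Pad each record with empty sets to $k^2$ bits.

A network can hash $S$, read the record and check whether $S$ occurs in it. By Lemma 4 with $w=2^{\lfloor a/3\rfloor}$, it needs $k^{\mathcal O(1)}\Phi^{1/3}$ neurons. It computes $\mu(S)$ for every nonempty realizable $S$.

Apply its scaled version to each of the $k-1$ packets. If $\delta_r>0$, then $S_r$ is realizable, and if $\delta_r=0$, the output is zero. Formula (2) gives $p$. ∎

### B.9 Proofs of Corollaries 1 and 2

**Corollary 1.** Take a polyhedral subdivision on whose cells $p$ is affine. Join two distinct components if they occur on cells sharing a facet. This graph is connected. Joined components agree on a hyperplane, so their difference is a fixed vector $\mathbf c_e\in\mathbb R^m$ times a scalar affine function.

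Choose a spanning tree. Choose $\rho$ of its edges whose vectors $\mathbf c_1,\dots,\mathbf c_\rho$ form a basis for the span of all its edge vectors. The map $p-f_1$ takes values in this span, so
$$p=f_1+\sum_{j=1}^\rho p_j\,\mathbf c_j$$
for scalar CPWL functions $p_j$.

The two ends of the $i$-th chosen edge give the same component of $p_j$ whenever $i\ne j$. These $\rho-1$ edges form a forest, so $p_j$ has at most $k-\rho+1$ components. Run the $\rho$ networks from Theorem 1 in parallel, padded to equal depth. Since $M_{t-1}\le\frac23M_t$ for $t\ge2$, their total size is
$$\mathcal O\big(\rho\,(2/3)^{(\rho-1)/3}M_k^{1/3}\big)=\mathcal O\big(M_k^{1/3}\big).\qquad∎$$

**Corollary 2.** Apply Lemma 4 to the full table of $\mu$, with $a=k$ and $\ell=1$. Take $w$ to be a power of two that is a sufficiently large bounded multiple of $\sqrt{2^k/l}$. Use one scaled copy for each packet. For large $C$, the network has at most $l$ layers. It has $\mathcal O(k(w+l+k^2))$ neurons, and $l\le\sqrt{2^k/l}$. This proves the upper bound.

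Conversely, suppose $h\le2^k$ neurons suffice, and restrict to $n=k$. An architecture with $v$ parameters and at most $l$ layers has VC dimension $\mathcal O(vl\log v)$ (Bartlett et al., 2019). Here $v=\mathcal O((h+k)^2)$ and $\log v=\mathcal O(k)$.

By Sauer's lemma, each architecture produces $2^{\mathcal O((h+k)^2lk^2)}$ labelings of the points $\mathbf 1_S$ with $|S|=\lfloor k/2\rfloor$. There are at most $2^h$ sequences of layer widths, and $2^{M_k}-1$ labelings are needed. Hence $(h+k)^2lk^2=\Omega(M_k)$. ∎

### B.10 Proof of Lemma 1

*Reduction to polyhedra.* Pieces with $g_i\ne g_j$ have disjoint interiors, so a hyperplane separates them. For each $i$, intersect the resulting closed halfspaces that contain $X_i$. The interior of this polyhedron misses every piece with a different affine function, so $p=g_i$ on the polyhedron. We may therefore assume that all pieces are polyhedra.

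*A maximal region.* Fix $i$. Let $J=\{j:g_j\ne g_i\}$ and $W=\bigcup_{j\in J}X_j$. Then $W$ is the closure of $\{p\ne g_i\}$, so it misses the interior of $X_i$. By Zorn's lemma, that interior extends to a maximal open convex set $O$ disjoint from $W$.

For each $j\in J$, some open halfspace contains $O$ and misses $X_j$. By maximality, $O$ is the intersection of these halfspaces. Let $Y_i=\overline O=\{h_1\le0,\dots,h_t\le0\}$, with no redundant inequality. Then $X_i\subseteq Y_i$ and $p=g_i$ on $Y_i$.

*Every facet touches $W$.* Let $F_a=\{h_a=0,\ h_c<0\text{ for all }c\ne a\}$. This set is nonempty because no inequality is redundant. Suppose it misses $W$. Then for each $j\in J$, the system
$$\mathbf x\in X_j,\qquad h_a(\mathbf x)\le0,\qquad h_c(\mathbf x)<0\quad(c\ne a)$$
is infeasible. Motzkin's transposition theorem leaves two possibilities:

- $h_a\ge\varepsilon$ on $X_j$ for some $\varepsilon>0$.
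- $\sum_c\lambda_ch_c\ge0$ on $X_j$, where all $\lambda_c\ge0$ and $\lambda_c>0$ for some $c\ne a$.

In either case, an open halfspace contains $O\cup F_a$ and misses $X_j$. Intersecting these halfspaces contradicts maximality. So we may choose $\mathbf y_a\in F_a\cap W$. Put $G_a=\{j\in J:\mathbf y_a\in X_j\}$, which is nonempty.

*The sets $G_a$ are disjoint.* If $j\in G_a$, then $h_a\ge0$ on $X_j$, since otherwise a segment in $X_j$ starting at $\mathbf y_a$ would enter $O$. For $c\ne a$ we have $h_a(\mathbf y_c)<0$, so $j\notin G_c$.

*The span condition.* The function $h_a$ and the functions $g_j-g_i$ with $j\in G_a$ all vanish at $\mathbf y_a$. Suppose $h_a$ is not in the span of the others. Then there is a direction $\mathbf v$ along which $h_a$ decreases while all these differences are constant.

Take a small ball about $\mathbf y_a$ that meets only pieces containing $\mathbf y_a$. On any segment in this ball parallel to $\mathbf v$, the continuous function $p-g_i$ takes finitely many values, so it is constant. For small $\varepsilon>0$, the point $\mathbf y_a+\varepsilon\mathbf v$ lies in $O$, and $p-g_i$ vanishes near it. Hence $p-g_i$ vanishes near $\mathbf y_a$. This contradicts $\mathbf y_a\in W$. ∎

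### B.11 Proof of Theorem 3

Discard pieces with empty interior. The union of the others is closed and dense, so they still cover $\mathbb R^n$. Let $h_{i,a}\le0$ be the inequalities of $Y_i$ from Lemma 1.

Hoffman's (1952) bound states that $\operatorname{dist}(\mathbf x,Y_i)\le C_i\sum_a\sigma(h_{i,a}(\mathbf x))$ for some constant $C_i$ and all $\mathbf x$. The function $g_i-p$ is Lipschitz and vanishes on $Y_i$. So for a sufficiently large $\kappa$, the function
$$u_i=g_i-\kappa\sum_a\sigma(h_{i,a})$$
is at most $p$ everywhere and equals $p$ on $Y_i$. It follows that $p=\max_iu_i$.

The first layer computes $\sigma(\pm f_j)$ with $\mathcal O(kn)$ parameters. The second computes every $\sigma(h_{i,a})$ and carries the $g_i$. For fixed $i$, the function $h_{i,a}$ combines at most $|G_a|+1$ components, and $\sum_a|G_a|\le q$. This layer therefore has $\mathcal O(q^2)$ neurons and parameters.

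The third layer computes $\sigma(\pm u_i)$ with $\mathcal O(q^2)$ parameters. A binary tree of maxima adds $\mathcal O(q)$ neurons and parameters in $\mathcal O(\log 2q)$ layers.

The lower bound is the last example of Appendix B.7, with $k=q$. ∎

### B.12 Proof of Proposition 1

On variables $(u,z_1,\dots,z_s)$, define $a_j^{\pm}=u-j\pm z_j$ and $c_j=j+1-u$. Put
$$p_0=\max\Big(0,\ \max_{j\in[s]}\min(a_j^+,a_j^-,c_j)\Big).$$
The $j$-th minimum is positive only if $j<u<j+1$. Each closed slab $j\le u\le j+1$ is covered by three convex pieces on which $p_0=0$ and three on which $p_0$ equals $a_j^+$, $a_j^-$ or $c_j$. Together with the halfspaces $u\le1$ and $u\ge s+1$, this gives $6s+2$ pieces.

A representation (1) of $-p_0$ writes $p_0$ as a minimum of terms. Each term is a maximum of components of $p_0$ and is at least $p_0$ everywhere.

Fix $\boldsymbol\varepsilon\in\{\pm1\}^s$ and consider the point $u=0$, $z_j=-(s+1)\varepsilon_j$. There $p_0=0$, and the only nonpositive components are $0$ and $a_1^{\varepsilon_1},\dots,a_s^{\varepsilon_s}$. Some term vanishes at this point, so it uses only these components.

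Now change $u$ to $j+\frac12$ and $z_j$ to $0$. Then $p_0=\frac12$, while $a_i^{\varepsilon_i}<0$ for every $i\ne j$. So the term must use $a_j^{\varepsilon_j}$. This holds for every $j$, so the term determines $\boldsymbol\varepsilon$. At least $2^s$ terms are needed. ∎
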